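# Lower bounds for Bayesian experimental design with any covariance and any prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian experimental design we choose $k$ of $n$ linear measurements so as to make the posterior covariance small. Dereziński, Liang and Mahoney used a regularized determinantal point process to show that some $k$ measurements are almost as good as spreading the budget evenly over all $n$. Their relative loss is of order $\bar d/k$, where $\bar d$ is an effective dimension, plus a term of order roughly $1/\sqrt k$. We show that the dependence on $\bar d$ is unavoidable for *every* data covariance, *every* prior, and each of the A-, C-, D- and V-optimality criteria. If $n$ is large and $\sqrt k\log n\lesssim\bar d\le k/4$, then there is a data set with the prescribed covariance on which every design loses the equivalent of $\Omega(\bar d)$ measurements. For criteria that depend on many directions, the worst-case loss is $(1+o(1))\bar d$ when $\bar d=o(k)$. The scale $\sqrt k$ is a real threshold: below it, classical D- and V-optimal designs lose only $O(d^3/k)$ measurements on every data set.

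## 1 Introduction

Let $X$ be an $n\times d$ matrix whose rows $x_i^\top$ describe the available experiments, and let $\Sigma=X^\top X$. Each experiment returns a noisy linear measurement of a parameter vector, which has a Gaussian prior with psd precision matrix $A$. We assume $A+\Sigma\succ0$ and $n\ge d$. After performing the experiments in $S\subseteq[n]$, the posterior covariance is proportional to $(X_S^\top X_S+A)^{-1}$. We measure its size in one of two ways:

1. A *linear criterion* is $f_A(\Sigma')=\operatorname{tr}(M(\Sigma'+A)^{-1})$ for a nonzero psd matrix $M$. The choices $M=I$, $M=\mathbf c\mathbf c^\top$ and $M=\Sigma/n$ give A-, C- and V-optimality.
2. *D-optimality* is $f_A(\Sigma')=\det(\Sigma'+A)^{-1/d}$.

The value is $+\infty$ if $\Sigma'+A$ is singular. We compare the best design with the fractional design that spreads a budget $\gamma$ evenly:
$$\mathrm{OPT}_k(X)=\min_{|S|=k}f_A(X_S^\top X_S),\qquad F(\gamma)=f_A\big(\tfrac\gamma n\Sigma\big).$$

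**Definition 1.** Let $d_A(\Sigma')=\operatorname{tr}(\Sigma'(\Sigma'+A)^{-1})$. The *scaled effective dimension* is $\bar d=d_A(\frac kn\Sigma)$.

Dereziński, Liang and Mahoney [DLM19] asked what bound on $\mathrm{OPT}_k$ follows from the covariance, the criterion and $k$ alone. For $k\ge4\bar d$ they proved
$$\mathrm{OPT}_k(X)\le\Big(1+8\,\frac{\bar d}k+8\sqrt{\frac{\ln(k/\bar d)}k}\Big)F(k).\tag{1}$$
A single bad example would not show that (1) is the right answer, since other covariances, priors or criteria might admit much better bounds. This leaves two questions.

**Question 1:** For which $\Sigma$, $A$ and $f_A$ can $\bar d$ be replaced by something smaller?

**Question 2:** When it cannot, what is the right constant?

We count the loss in experiments: $\mathrm{OPT}_k(X)\ge F(k-s)$ means that every design loses at least $s$ of its $k$ experiments. Our main result says that, above the scale $\sqrt k\ln n$, the answer to Question 1 is "none".

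**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $f_A$ be any linear criterion or D-optimality, and let $\Sigma$ and $A$ be arbitrary. If $n\ge(kd)^5$ and $C\sqrt k\ln n\le\bar d\le k/4$, then there is an $n\times d$ matrix $X$ with $X^\top X=\Sigma$ and*
$$\mathrm{OPT}_k(X)\ \ge\ F(k-c\,\bar d).$$

**Remark.** Both $F$ and $\bar d$ depend on the data only through $\Sigma/n$, so taking $n$ large excludes no normalized covariance. For C- and D-optimality, the weaker conditions $n\ge kd^2$ and $C\sqrt k\le\bar d\le k/4$ suffice.

The matching upper bound comes from conditioning the process of [DLM19] on its size.

**Proposition 2.** *For the same criteria, every $X$ and $\bar d+1<k\le n$, we have $\mathrm{OPT}_k(X)\le F(k-\bar d-1)$.*

Together, these results determine the best bound of the form (1), instance by instance. Let $\kappa=-kF'(k)/F(k)\in[0,1]$ be the sensitivity of the criterion to the budget. It equals $1$ when $A=0$.

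**Corollary 3.** *Under the assumptions of Theorem 1,*
$$1+c\,\kappa\,\frac{\bar d}k\ \le\ \sup_{X:\,X^\top X=\Sigma}\frac{\mathrm{OPT}_k(X)}{F(k)}\ \le\ 1+4\,\kappa\,\frac{\bar d}k .$$

Uniform weights are feasible for the usual convex relaxation. So the left side also bounds its worst-case integrality gap from below, for each covariance and prior.

We answer Question 2 for linear criteria that depend on many directions. Define
$$\Gamma=\Sigma^{1/2}\big(A+\tfrac kn\Sigma\big)^{-1}M\big(A+\tfrac kn\Sigma\big)^{-1}\Sigma^{1/2},\qquad r=\operatorname{tr}\Gamma/\|\Gamma\|,$$
assuming $\Gamma\ne0$. For V-optimality, $r\ge\sum_j\tau_j^2$, where the $\tau_j$ are the eigenvalues that sum to $\bar d$ in Definition 1.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for every linear criterion. Let $n\ge(kd)^5$, $\bar d\le k/4$ and $\eta=\sqrt k\ln n/\min\{\bar d,r\}\le c$. Then some $X$ with $X^\top X=\Sigma$ satisfies*
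$$\mathrm{OPT}_k(X)\ \ge\ F\Big(k-\big(1-\tfrac{2\bar d}k-C\sqrt\eta\,\big)\bar d\Big).$$

Thus Proposition 2 has the optimal leading constant when $\eta$ and $\bar d/k$ tend to zero. Finally, the condition on $\bar d$ in Theorem 1 is necessary, up to the logarithm.

**Theorem 5.** *Let $A=0$, so that $\bar d=d$, and let $f_A$ be V- or D-optimality. If $32d^2\le k\le n/2$, then every $X$ satisfies*
$$\mathrm{OPT}_k(X)\le\big(1+2048\,d^3/k^2\big)F(k).$$

| Regime | Criteria | Prior | Experiments lost in the worst case |
|---|---|---|---|
| $\sqrt k\ln n\lesssim\bar d\le k/4$ | A, C, D, V | any | $\Theta(\bar d)$ |
| $\sqrt k\ln n\ll\min\{\bar d,r\}$, $\bar d\ll k$ | A, V | any | $(1+o(1))\bar d$ |
| $d\ll\sqrt k$ | D, V | $A=0$ | $O(d^3/k)=o(d)$ |

*Table 1: Summary for large $n$. Each row holds for every covariance in its regime.*

The difficulty in Theorem 1 is that the covariance is fixed, so our only freedom is how to split it into rank-one terms. Section 3 builds splittings of subspaces, which we call gadgets, that charge the design for each direction in proportion to its share of $\bar d$. Section 4 shows that either these gadgets cover a constant fraction of $\bar d$, or a random splitting works. We have not optimized the absolute constants.

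## 2 Related work

Upper bounds in terms of the covariance go back to Avron and Boutsidis [AB13]. For $A=0$, their volume sampling bound loses at most $d-1$ experiments. Kozyrev and Osinsky [KO26] report it as the best known bound for the objective that we call classical V-optimality. Theorem 4 shows that its second-order term is sharp for $\sqrt k\ln n\ll d\ll k$ and large $n$, while Theorem 5 improves it for $k\gg d^2$. Bayesian extensions of volume sampling appear in [DW18, DLM19, Tan20, PB20], and Proposition 2 is a refinement in that line. Rounding algorithms for the convex relaxation appear in [NST19, LZ22].

The closest lower bound is due to Nikolov, Singh and Tantipongpipat [NST19]. They exhibit an integrality gap of $k/(k-d+1)$ for classical A-optimality. Their example, like those in [AB13], chooses its own covariance. In Theorem 1 the covariance, the prior and $M$ are prescribed, and they need not commute. Our Lemma 9 uses the edge vectors of a complete graph, as does the E-optimality example in [NST19].

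Lower bounds for prescribed spectra have been studied in noiseless problems. Krieg and Vybíral [KV23] give such bounds for numerical integration, up to constants. The analogous question for column subset selection is posed in [A+26, Section 4.2]. These concern the leading order of the error. Our effect is of second order, and it would be erased by a constant factor in either $k$ or the criterion.

The test matrices below play the role of the fooling functions used in integration lower bounds. For a fixed smooth design problem, a rounding loss of order $k^{-2}$ is classical [PR92]. Theorem 5 gives a bound of this order that is uniform over data sets.

## 3 A certificate for hard design matrices

Fix $\gamma\in(0,k]$. Let $Z=A+\frac\gamma n\Sigma$ and $d'=\operatorname{rank}\Sigma$, and choose $L\in\mathbb R^{d'\times d}$ with $L^\top L=\frac\gamma n\Sigma$. For any $U\in\mathbb R^{n\times d'}$ with orthonormal columns, the matrix $X=\sqrt{n/\gamma}\,UL$ has covariance $\Sigma$, and
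$$X_S^\top X_S=L^\top WL,\qquad\text{where}\quad W=\tfrac n\gamma U_S^\top U_S .$$
Our task is to choose $U$. For a linear criterion, put
$$T=LZ^{-1}L^\top,\qquad G=LZ^{-1}MZ^{-1}L^\top,\qquad B=G^{1/2}.$$
Then $0\prec T\preceq I$ and $\operatorname{tr}T=d_A(\frac\gamma n\Sigma)$. Comparing eigenvalues term by term gives
$$\tfrac\gamma k\bar d\le\operatorname{tr}T\le\bar d.\tag{2}$$

**Lemma 6.** *For every $Y\in\mathbb R^{d'\times d'}$ we have $f_A(X_S^\top X_S)\ge F(\gamma)-\Phi(W,Y)$, where*
$$\Phi(W,Y)=\operatorname{tr}(Y^\top T^{-1}Y)+\operatorname{tr}\big((B+Y)^\top(W-I)(B+Y)\big).$$

*Proof.* We have $A+X_S^\top X_S=Z+L^\top(W-I)L$. Completing the square shows that, for any $V$,
$$f_A(X_S^\top X_S)\ge2\operatorname{tr}(M^{1/2}V)-\operatorname{tr}(V^\top ZV)-\operatorname{tr}\big((LV)^\top(W-I)LV\big).$$
Write $LZ^{-1}M^{1/2}=BO$ with $OO^\top=I$, and take $V=Z^{-1}(M^{1/2}+L^\top T^{-1}YO)$. Then $LV=(B+Y)O$, and the first two terms equal $F(\gamma)-\operatorname{tr}(Y^\top T^{-1}Y)$. ∎

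It therefore suffices to find $U$ such that each $k$-subset has a *test matrix* $Y$ with $\Phi(W,Y)\le0$. If $G=0$, then $Y=0$ works. Otherwise we rescale $M$ so that
$$\operatorname{tr}G=k.$$

We use two standard facts, with $+$ denoting the pseudoinverse.

**(P1)** If $NN^\top\preceq T'$, then $\operatorname{range}N\subseteq\operatorname{range}T'$ and $N^\top T'^+N\preceq I$. In particular, if $0\preceq T'\preceq T$ and $y\in\operatorname{range}T'$, then $y^\top T^{-1}y\le y^\top T'^+y$.

**(P2)** If $V$ has $m$ orthonormal columns, the *shorted matrix* $T_V=T-TV(V^\top TV)^{-1}V^\top T$ satisfies $0\preceq T_V\preceq T$, $T_VV=0$ and $\operatorname{tr}T_V\ge\operatorname{tr}T-m$.

For the rest of this section, fix a matrix $T'$ with $0\preceq T'\preceq T$.

**Definition 2.** Let $E$ be an invariant subspace of $T'$, with orthogonal projection $\Pi$. A *gadget* on $E$ consists of at most $(\dim E)^2$ vectors $u_i$ with $\sum_iu_iu_i^\top=\Pi$, and weights $\mu_i\ge0$, with the following property. For all integers $w_i\ge0$ with $|w|=\sum_iw_i\le k$, there is a matrix $Y$ with columns in $E\cap\operatorname{range}T'$ such that
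$$\sum_iw_i\frac{\|(B+Y)^\top u_i\|^2}{\mu_i}+\underbrace{\operatorname{tr}(Y^\top T'^+Y)-2\operatorname{tr}(BY)}_{\operatorname{cost}(Y)}\ \le\ |w|.\tag{3}$$
Here $0/0=1$. The *saving* of the gadget is $\operatorname{tr}(G\Pi)-\sum_i\mu_i=\sum_i(\|Bu_i\|^2-\mu_i)$.

The gadget is *strong* if $\mu_i\le\|Bu_i\|^2$ for all $i$, and $Y$ can be chosen so that
$$\sum_iw_i\frac{\|Bu_i\|^2+\|(B+Y)^\top u_i\|^2}{\mu_i}+\operatorname{cost}(Y)\le2|w|.\tag{4}$$

The conditions for a strong gadget imply (3). One should think of $\mu_i$ as the budget that the fractional design spends on $u_i$, and of $w_i$ as the number of copies of $u_i$ in $S$. Any unit eigenvector $u$ of $T'$ gives a *trivial* strong gadget, with $\mu=\|Bu\|^2$, $Y=0$ and saving zero.

**Lemma 7.** *Let $n\ge kd^2$. Suppose that $\mathbb R^{d'}$ is an orthogonal sum of subspaces carrying gadgets of total saving at least $k-\gamma+1$. Then there is $U$ such that every $k$-subset has a test matrix with $\Phi(W,Y)\le0$. If all the gadgets are strong, it also has one with $\Phi(W,Y)+\operatorname{tr}(G(W-I))\le0$.*

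*Proof.* There are at most $d^2$ vectors in all, and $\sum_i\mu_i\le\gamma-1$. Hence the numbers $n_i=\lfloor\mu_in/\gamma\rfloor+1$ sum to at most $n$. Let $U$ have $n_i$ rows equal to $u_i^\top/\sqrt{n_i}$, and fill it up with zero rows. Then $U^\top U=I$.

If $S$ contains $w_i$ copies of row $i$, then $W=\sum_i\frac n{\gamma n_i}w_iu_iu_i^\top$, and $\frac n{\gamma n_i}\le\frac1{\mu_i}$. Let $Y$ be the sum of the matrices supplied by the gadgets. Their columns lie in orthogonal invariant subspaces of $T'$. So their costs add, and each $u_i$ is affected only by the matrix of its own gadget.

Now use (P1) and $\|B+Y\|_F^2\ge k+2\operatorname{tr}(BY)$. Summing (3) gives $\Phi(W,Y)\le|S|-k$. Summing (4) gives $\Phi(W,Y)+\operatorname{tr}(G(W-I))\le2|S|-2k$. ∎

We construct three gadgets, according to the size of $G$ on an eigenspace of $T'$. The first handles moderate values.

**Lemma 8.** *Let $h$ be a unit vector with $T'h=\tau h$ and $\tau>0$, and suppose $g=h^\top Gh\in(0,\frac14]$. Then $\operatorname{span}(h)$ carries a strong gadget with saving $\min\{\tau,g\}/16$.*

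*Proof.* Let $\theta=\min\{\tau,g\}/(4g)\le\frac14$, and take $u=h$ with $\mu=(1-\theta/4)g$. For $w=0$ use $Y=0$. For $w\ge1$ use $Y=-\theta hh^\top B$. The fraction in (4) is then $\frac{1+(1-\theta)^2}{1-\theta/4}\le2-\theta$, and $\operatorname{cost}(Y)=\theta^2g/\tau+2\theta g\le\theta$. ∎

When $g$ is large, one vector per direction would receive a large budget, which is easy to round. We instead group about $g$ directions and split them into about $g^2$ vectors. This is the source of the scale $\sqrt k$.

**Lemma 9.** *Let $q=16g\ge4$ be an integer, and let $E$ have dimension $q-1$. Suppose $T'$ acts on $E$ as a scalar $\tau>0$, and the compression $G_E$ of $G$ to $E$ has eigenvalues in $[g,2g]$. Then $E$ carries a strong gadget with saving $\tau(q-1)/64$.*

*Proof.* Identify $E$ with $\mathbf 1^\perp\subseteq\mathbb R^q$, and let $\theta=\tau/q$. For $a<b$ define
$$u_{ab}=(e_a-e_b)/\sqrt q,\qquad\mu_{ab}=\|Bu_{ab}\|^2-\theta/32.$$
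Then $\sum u_{ab}u_{ab}^\top=\Pi$ and $\|Bu_{ab}\|^2\in[\frac18,\frac14]$. The saving is $\binom q2\theta/32$, as claimed.

Given $w$, let $J$ be the set of pairs with $w_{ab}\ge1$. Let $K$ be the adjacency matrix of the graph $J$, and $K_E$ its compression to $E$. Take
$$Y=\theta g\,K_EG_E^{-1}\Pi B.$$
For $u=u_{ab}$ with $ab\in J$, we have
$$\langle Bu,Y^\top u\rangle=\theta g\,u^\top Ku=-\theta/8,\qquad\|Y^\top u\|^2\le\theta^2g\|Ku\|^2\le\theta^2g\le\theta/16.$$
The bound $\|Ku\|\le1$ holds because $K(e_a-e_b)$ has entries in $\{0,\pm1\}$. So the numerator in (4) is at most $2\|Bu\|^2-3\theta/16=2\mu_{ab}-\theta/8$. Since $\mu_{ab}\le\frac14$, the fraction is at most $2-\theta/2$.

Finally, $\|K\|_F^2=2|J|$ and $\operatorname{tr}K_E=-2|J|/q$, so
$$\operatorname{cost}(Y)\le\frac{2\theta^2g|J|}\tau+\frac{4\theta g|J|}q=\frac38\theta|J|\le\frac\theta2|w|.\qquad∎$$

It remains to treat directions on which $G$ nearly vanishes. We tilt them toward the leading eigenvectors of $G$. What is left of those eigenvectors is then mixed by a Hadamard matrix, so that a design cannot concentrate on one of them. From now on, $\delta=10^{-3}$.

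**Lemma 10.** *Let $m\le k$ be a power of two. Let $v_1,\dots,v_m\in\ker T'$ be orthonormal eigenvectors of $G$ whose eigenvalues $g_a$ sum to at least $k/2$. Let $h_j$ be orthonormal eigenvectors of $T'$ with eigenvalues $\tau_j>0$, such that $\sum_j\tau_j\le k$ and $h_j^\top Gh_j\le\delta\tau_j$. Then the span of all these vectors carries a gadget with saving at least $\frac\delta4\sum_j\tau_j$.*

*Proof.* **The vectors.** Put $\nu_j=\delta\tau_j$. Distribute the indices $j$ into sets $\mathcal L_1,\dots,\mathcal L_m$ with $\sum_{j\in\mathcal L_a}\nu_j\le g_a/2$. Greedy assignment succeeds, because it could get stuck only at a total load above $k/4-m\delta>\delta k$.

For $j\in\mathcal L_a$ let $\epsilon_j=\sqrt{\nu_j/g_a}$, and let $c_a=(1-\sum_{j\in\mathcal L_a}\epsilon_j^2)^{1/2}$, so $c_a^2\ge\frac12$. We claim that $E_a=\operatorname{span}(v_a,h_j:j\in\mathcal L_a)$ has an orthonormal basis $z_a,(u_j)_{j\in\mathcal L_a}$ with
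$$v_a=c_az_a+\sum_{j\in\mathcal L_a}\epsilon_ju_j,\qquad P_a\Big(\sum_{j\in\mathcal L_a}\tau_ju_ju_j^\top\Big)P_a\preceq T',\tag{5}$$
where $P_a=I-v_av_a^\top$. Start with any basis satisfying the first condition. By Cauchy interlacing, the ordered eigenvalues of the compressed matrix on $E_a\cap v_a^\perp$ are at most the ordered $\tau_j$. These are the eigenvalues of $T'$ on that space. A rotation that fixes $v_a$ and aligns the two eigenbases gives the second condition.

Let $H$ be an $m\times m$ Hadamard matrix. The gadget consists of the vectors $u_j$ and the $m$ vectors $\bar u_\ell=m^{-1/2}\sum_aH_{\ell a}z_a$. Together they form an orthonormal basis of the span.

**The weights.** Let $G_0=G-\sum_ag_av_av_a^\top$ and $o_j=u_j^\top G_0u_j$, so that $\|Bu_j\|^2=\nu_j+o_j$. Taking the trace of $G_0$ over the span gives $\sum_jo_j\le\sum_j\nu_j$. Call $j$ *good* if $o_j\le16\nu_j$. The other indices carry at most $\frac1{16}$ of $\sum_j\nu_j$. Set
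$$\mu_j=\begin{cases}o_j+\nu_j/2&j\text{ good},\\o_j+4\nu_j&\text{otherwise},\end{cases}\qquad\bar\mu_\ell=\|B\bar u_\ell\|^2\ge\frac1m\sum_ag_ac_a^2\ge\frac k{4m}.$$
The saving is at least $(\frac{15}{32}-\frac3{16})\sum_j\nu_j\ge\frac14\sum_j\nu_j$.

**The test matrix.** Given $w$, let $J$ be the set of good indices with $w_j\ge1$. Define
$$p_a=\sum_{j\in J\cap\mathcal L_a}\epsilon_ju_j,\qquad\alpha_a=\|p_a\|^2\le\tfrac12,\qquad y_a=-\frac{P_ap_a}{1-\alpha_a},\qquad Y=\sum_a\sqrt{g_a}\,y_av_a^\top.$$
Then $y_a\perp v_a$, so $\operatorname{tr}(BY)=0$. By (5) and (P1), $y_a\in\operatorname{range}T'$ and
$$\operatorname{cost}(Y)\le\sum_a\frac{g_a}{(1-\alpha_a)^2}\sum_{j\in J\cap\mathcal L_a}\frac{\epsilon_j^2}{\tau_j}\le4\delta|J|.$$
Since $v_a+y_a=(v_a-p_a)/(1-\alpha_a)$, every vector $u$ satisfies
$$\|(B+Y)^\top u\|^2=u^\top G_0u+\sum_ag_a\frac{\langle v_a-p_a,u\rangle^2}{(1-\alpha_a)^2}.$$
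This bounds the fractions in (3):

- For $j\in J$, the fraction is $o_j/\mu_j\le1-\frac1{33}$.
- For an index $j$ that is not good, it is at most $1$.
- For $\bar u_\ell$, use $(1-\alpha)^{-2}\le1+6\alpha$ on $[0,\frac12]$. The numerator is at most $\bar\mu_\ell+\frac6m\sum_ag_a\alpha_a\le\bar\mu_\ell+6\delta|J|/m$. So the fraction is at most $1+24\delta|J|/k$.

As $|w|\le k$, the left side of (3) is at most $|w|-|J|/33+28\delta|J|\le|w|$. ∎

## 4 Lower bounds for Bayesian experimental design

Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G$, and let $\beta_m=(g_1+\dots+g_m)/k$. We first assemble the gadgets. The next lemma uses only $0\prec T\preceq I$, $\operatorname{tr}T\le k$, $G\succeq0$ and $\operatorname{tr}G=k$.

**Lemma 11.** *Let $m$ be a power of two with $8\sqrt k\le m\le\min\{k,d'\}$. Suppose that $\beta_m\ge\frac12$ or that $G\succeq T$. Then, for some $0\preceq T'\preceq T$, the space $\mathbb R^{d'}$ is an orthogonal sum of subspaces carrying gadgets of total saving at least $\frac\delta{32}(\operatorname{tr}T-2m)$. If $G\succeq T$, all of them are strong.*

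*Proof.* Let $V$ hold the top $m$ eigenvectors of $G$. On $V^\perp$ we have $G\preceq\frac kmI$. Order an eigenbasis of $T_V$ on $V^\perp$ by decreasing eigenvalue, and cut it into batches of size $m$.

On each complete batch, let $T'$ equal the smallest eigenvalue in that batch. Let $T'$ vanish elsewhere. The trace of $T'$ on a complete batch is at least the trace of $T_V$ on the next batch. Hence
$$\operatorname{tr}T'\ge\operatorname{tr}T_V-m\ge\operatorname{tr}T-2m.$$

Consider a batch on which $T'$ is a scalar $\tau>0$. Diagonalize the compression of $G$ to it, and classify the resulting directions $h$ by the value $h^\top Gh$.

- **Values above $\frac14$.** Divide these into classes $[g,2g)$, with $g$ a power of two and $\frac14\le g\le k/m$. In each class, form as many groups of $16g-1$ directions as possible and apply Lemma 9. At most $32k/m\le m/2$ directions of the batch are left over.
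- **Values in $[\delta\tau,\frac14]$.** Apply Lemma 8 to each direction.
- **Values below $\delta\tau$.** Collect these directions from all batches and apply Lemma 10 once, with the columns of $V$. If $G\succeq T$ there are no such directions, and we skip this step.

Cover the rest of the space by trivial gadgets. In each batch, at least half of the directions are treated by one of the three lemmas. Each of them contributes at least $\delta\tau/16$ to the saving. ∎

If $G$ is spread over many directions, nearly independent random rows are already hard. The following lemma is proved in Appendix A.

**Lemma 12.** *There are absolute constants $\eta_0,C_1>0$ such that the following holds. Let $n\ge(kd)^5$, $\bar d\le k/4$, $\eta\le\eta_0$ and $\sqrt k\ln n\le\eta\bar d$. Let $m$ be an integer with*
$$\sqrt{k/\eta}\,\ln n\le m\le2\sqrt{k/\eta}\,\ln n.\tag{6}$$
*Suppose that $\gamma=k-s$, where*
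$$0<s\le\Big((1-\beta_m)\big(1-\tfrac{2\bar d}k\big)-C_1\sqrt\eta\Big)\bar d.$$
*Then there is $U$ such that every $k$-subset has a test matrix with $\Phi(W,Y)\le0$.*

**Proof of Theorem 1.** Fix an absolute constant $\eta\le\min\{\eta_0,2^{-10}\}$ with $C_1\sqrt\eta\le\frac18$. Let $c=\delta/256$ and $C=\max\{1/\eta,1/c\}$. Put $s=c\bar d\ge1$ and $\gamma=k-s$. Choose a power of two $m$ satisfying (6). Then $8\sqrt k\le m\le\bar d/16$, and (2) gives $\operatorname{tr}T\ge\frac34\bar d$.

Consider first a linear criterion. If $\beta_m<\frac12$, then Lemma 12 applies, since $s\le\bar d/8$. Otherwise Lemma 11 gives a saving of at least $\delta\bar d/128=2s\ge s+1$, and Lemma 7 applies. In both cases, Lemma 6 gives $\mathrm{OPT}_k(X)\ge F(k-s)$.

For D-optimality, put $G=\lambda T$ with $\lambda=k/\operatorname{tr}T$, and apply Lemmas 11 and 7 to the pair $(T/2,G)$. We have $G\succeq T/2$ and $\operatorname{tr}(T/2)-2m\ge\bar d/4$. So the gadgets are strong, and they save at least $2s$.

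Fix a $k$-subset, and let $\zeta_i\ge-1$ be the eigenvalues of $T^{1/2}(W-I)T^{1/2}$. Substitute $Y=\sqrt\lambda\,T^{1/2}R$ in $\Phi$ and minimize over $R$. For the pair $(T/2,G)$ this gives
$$\min_Y\Phi(W,Y)=\lambda\sum_i\frac{\zeta_i}{1+\zeta_i/2}.$$
Also $\operatorname{tr}(G(W-I))=\lambda\sum_i\zeta_i$. The integrand in $\ln(1+\zeta)=\int_0^1\frac\zeta{1+t\zeta}\,dt$ is nonincreasing in $t$. Therefore
$$\ln\frac{\det(A+X_S^\top X_S)}{\det Z}=\sum_i\ln(1+\zeta_i)\le\frac12\sum_i\Big(\zeta_i+\frac{\zeta_i}{1+\zeta_i/2}\Big)\le0,$$
where the last step is the second conclusion of Lemma 7. Thus $f_A(X_S^\top X_S)\ge F(\gamma)$. ∎

For C-optimality, $G$ has rank one and $\beta_m=1$. So neither C- nor D-optimality needs Lemma 12, and we may take $m\in[8\sqrt k,16\sqrt k]$. This proves the remark after Theorem 1.

**Proof of Theorem 4.** Let $s=(1-2\bar d/k-(C_1+4)\sqrt\eta)\bar d$, which is positive for small $\eta$. Let $\gamma=k-s$, and choose $m$ satisfying (6). We have
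$$L\big(A+\tfrac kn\Sigma\big)^{-1}=\big(I+\tfrac s\gamma T\big)^{-1}LZ^{-1}.$$
So, up to scaling, $\Gamma$ has the same nonzero eigenvalues as $(I+\frac s\gamma T)^{-1}G(I+\frac s\gamma T)^{-1}$. As $s/\gamma\le\frac13$, this implies $\|G\|\le2k/r$. Hence $\beta_m\le2m/r\le4\sqrt\eta$, and Lemmas 12 and 6 complete the proof. ∎

## 5 Guarantees below the threshold

When $k\gg d^2$, all but $O(d^2)$ weights of a fractional design can be made integral at no cost. Long vectors could still be expensive to round, so we first shorten them.

**Proof of Theorem 5.** Let $p=k/n\le\frac12$. The ratio $\mathrm{OPT}_k/F(k)$ is invariant under linear changes of coordinates, so assume $p\Sigma=I$. For V-optimality, the ratio achieved by $S$ is $\frac1d\operatorname{tr}(X_S^\top X_S)^{-1}$. By the AM–GM inequality, this also bounds the ratio for D-optimality.

Let $R=16d/k$, and call $x_i$ *long* if $\|x_i\|^2>R$. Put $\Lambda=p\sum_{\text{long}}x_ix_i^\top\preceq I$ and $\alpha=\operatorname{tr}\Lambda/(8d)\le\frac18$. Define weights $w_i$ and vectors $y_i$ as follows:

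- For long $x_i$, let $w_i=\min\{1,2p\|x_i\|^2/R\}$ and $y_i=\sqrt{2p/w_i}\,x_i$.
- For the other $x_i$, let $w_i=(1-\alpha)p$ and $y_i=x_i$.

Then $y_iy_i^\top\preceq x_ix_i^\top$, and $\|y_i\|^2\le R$ whenever $w_i<1$. Also $\sum_iw_i\le(1-\alpha)k+2\operatorname{tr}\Lambda/R=k$. The matrix $Q=\sum_iw_iy_iy_i^\top$ satisfies
$$Q\succeq(1-\alpha)(I+\Lambda)\succeq\tfrac78I,\qquad\operatorname{tr}Q^{-1}\le\frac{d-\operatorname{tr}\Lambda/2}{1-\alpha}\le d.$$

Move $w$ to a vertex of the polytope in $[0,1]^n$ that fixes $Q$, the total weight, and the weights already equal to $1$. At most $d(d+1)/2+1\le2d^2$ weights remain fractional. Dependent rounding [Sri01] gives a random set $S$ with marginals $w_i$, size at most $k$, and pairwise negatively correlated indicators.

Let $\Delta=\sum_{i\in S}y_iy_i^\top-Q$, $\ell=\operatorname{tr}(Q^{-2}\Delta)$ and $v=2d^2R^2\le\frac12$. The coefficients $\langle y_i,y_j\rangle^2$ and $y_i^\top Q^{-2}y_i$ are nonnegative. So negative correlation gives
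$$\mathbb E\|\Delta\|_F^2\le v/4,\qquad\mathbb E\,\ell=0,\qquad\mathbb E\,\ell^2\le v.$$
The event $\mathcal E=\{\|\Delta\|_F\le\frac12\}$ fails with probability at most $v$. On $\mathcal E$,
$$\operatorname{tr}(Q+\Delta)^{-1}=\operatorname{tr}Q^{-1}-\ell+\operatorname{tr}\big(Q^{-1}\Delta(Q+\Delta)^{-1}\Delta Q^{-1}\big)\le d-\ell+4\|\Delta\|_F^2.$$
By Cauchy–Schwarz, $\mathbb E[-\ell\,\mathbf 1_{\mathcal E}]=\mathbb E[\ell\,\mathbf 1_{\mathcal E^c}]\le v$. Hence some outcome in $\mathcal E$ has $\operatorname{tr}(Q+\Delta)^{-1}\le d+4v=d+2048d^4/k^2$. Replacing $y_i$ by $x_i$ and completing $S$ to size $k$ can only decrease this value. ∎

**Remark.** The order $d^3/k^2$ is attained for V-optimality. Let $X$ consist of equally many copies of the $N=d(d+1)/2$ edge vectors in Lemma 9, with $q=d+1$. Suppose $k\ge d^2$ and $k/N$ is at distance at least $\frac13$ from the integers. With $\gamma=k$, every design has $\operatorname{tr}W=d$. The off-diagonal entries in $\mathbb R^q$ give $\|W-I\|_F^2\ge d^4/(36k^2)$. Therefore
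$$\operatorname{tr}W^{-1}-d\ \ge\ \frac{\|W-I\|_F^2}{1+\|W-I\|_F}\ \ge\ \frac{d^4}{72k^2}.$$

## A Properties of random design matrices

We use two inequalities for a vector $\xi$ of independent uniform signs. Below, $C$ denotes absolute constants that may change from line to line.

- **Hanson–Wright** [RV13]. For any square matrix $N$, we have $|\xi^\top N\xi-\operatorname{tr}N|\le C(\|N\|_F\sqrt t+\|N\|t)$ with probability at least $1-2e^{-t}$.
- **Convex concentration** [BLM13, Theorem 6.10]. If $\varphi$ is convex and $1$-Lipschitz, then $\varphi(\xi)\le\mathbb E\varphi(\xi)+C\sqrt t$ with probability at least $1-e^{-t}$.

We always take $t=3k\ln n$.

**Proof of Lemma 12.** The assumptions imply
$$m\le2\sqrt\eta\,\bar d,\qquad\ln n\le\eta\sqrt{\bar d},\qquad\frac{k\ln n}m\le\eta\bar d,\qquad1\le\eta\bar d.\tag{7}$$

Work in the ordered eigenbasis of $G$, and cut the coordinates into consecutive groups $I_1,I_2,\dots$ of size $m$ (the last may be smaller). Let $T_\ell$ be $1-1/k$ times the shorted matrix from (P2) that vanishes on the coordinates $I_\ell$.

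Let $\Xi$ be an $n\times d'$ matrix of independent signs, with rows $\xi_i^\top$. We first analyze $W_0=\Xi_S^\top\Xi_S/\gamma$, and correct the covariance at the end.

**Step 1: the test matrix.** For a $k$-subset $S$ and $\ell\ge2$, define a quadratic form on $\mathbb R^k$ by
$$x^\top\Psi_\ell x=\max_z\Big\{\|x\|^2-\|x+\Xi_ST_\ell z\|^2-\gamma z^\top(T_\ell-T_\ell^2)z\Big\}.\tag{8}$$
Then $0\preceq\Psi_\ell\preceq I$. Moreover, $\Psi_\ell$ does not depend on the columns of $\Xi$ in $I_\ell$.

Let $\sigma_a$ be column $a$ of $\Xi_S$. For $a\in I_\ell$ with $\ell\ge2$, let $z_a$ be a maximizer for $x=\sigma_a$, and put $y_a=T_\ell z_a$. For $a\in I_1$ put $y_a=0$. Let $Y=\sum_a\sqrt{g_a}\,y_ae_a^\top$. Since $y_a\perp e_a$ and $\|\sigma_a\|^2=k$, fact (P1) gives
$$\Phi(W_0,Y)\le\frac1\gamma\Big(ks-\sum_{\ell\ge2}\sum_{a\in I_\ell}g_a\,\sigma_a^\top\Psi_\ell\sigma_a\Big).\tag{9}$$
Also $T_\ell-T_\ell^2\succeq T_\ell^2/k$, so $\|y_a\|^2\le k^2/\gamma\le2k$. Hence $\|B+Y\|_F^2\le3k^2$.

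**Step 2: the trace of $\Psi_\ell$.** Write $t_1=\operatorname{tr}T_\ell$ and $t_2=\operatorname{tr}T_\ell^2$. For each $i\in S$, use $x=e_i$ and $z=-\xi_i/k$ in (8). Summing and using $\gamma\le k$ gives
$$\operatorname{tr}\Psi_\ell\ge\frac1k\operatorname{tr}\big(\Xi_S(T_\ell+T_\ell^2)\Xi_S^\top\big)-\frac1{k^2}\|\Xi_ST_\ell\Xi_S^\top\|_F^2.$$
By Hanson–Wright, the first term is at least $t_1+t_2-C(\sqrt{\bar d\ln n}+\ln n)$.

The subtracted term has expectation at most $t_2+t_1^2/k+1$. It equals $k^{-2}$ times the fourth power of the Schatten $4$-norm of $\Xi_ST_\ell^{1/2}$. That norm is a convex $1$-Lipschitz function of $\Xi_S$. By convex concentration and (7), the term is at most
$$\big((t_2+t_1^2/k+1)^{1/4}+C\sqrt{\ln n}\big)^4\le t_2+t_1^2/k+C\sqrt\eta\,\bar d.$$
By (2) and $s\le\bar d$, we have $\bar d-\bar d^2/k-m-1\le t_1\le\bar d$. So, with probability at least $1-3e^{-t}$,
$$\operatorname{tr}\Psi_\ell\ge d_0:=\big(1-2\bar d/k-C\sqrt\eta\big)\bar d.\tag{10}$$
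Here $d_0>0$ if $\eta_0$ is small enough.

**Step 3: the quadratic forms.** Condition on the columns outside $I_\ell$, and suppose (10) holds. Let $\Psi'=d_0\Psi_\ell/\operatorname{tr}\Psi_\ell\preceq\Psi_\ell$. It has trace $d_0$, norm at most $1$, and $\|\Psi'\|_F^2\le\bar d$.

Let $g_\ell^*=\max_{a\in I_\ell}g_a$. By Hanson–Wright and (7), with probability at least $1-2e^{-t}$,
$$\sum_{a\in I_\ell}g_a\,\sigma_a^\top\Psi_\ell\sigma_a\ \ge\ d_0\sum_{a\in I_\ell}g_a-Cg_\ell^*\big(\sqrt{m\bar dt}+t\big)\ \ge\ d_0\sum_{a\in I_\ell}g_a-Cmg_\ell^*\sqrt\eta\,\bar d.$$
There are at most $n^{k+1}$ pairs $(S,\ell)$. So all these estimates hold simultaneously with probability at least $\frac34$.

The eigenvalues are sorted, so $\sum_{\ell\ge2}mg_\ell^*\le k$. The double sum in (9) is therefore at least $k((1-\beta_m)d_0-C\sqrt\eta\,\bar d)$. If $C_1$ is large enough, this is at least $k(s+1)$. Hence $\Phi(W_0,Y)\le-1$ for every $S$.

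**Step 4: exact covariance.** Let $\Omega=\Xi^\top\Xi/n$. Since $\mathbb E\|\Omega-I\|_F^2\le d^2/n$, we have $\|\Omega-I\|\le2d/\sqrt n$ with probability at least $\frac34$. Fix $\Xi$ satisfying this and the conclusion of Step 3.

Let $U=\Xi\,\Omega^{-1/2}/\sqrt n$. Then $U^\top U=I$ and $W=\Omega^{-1/2}W_0\Omega^{-1/2}$. As $\|W_0\|\le2d$, we get $\|W-W_0\|\le Cd^2/\sqrt n$. Consequently
$$\Phi(W,Y)\le-1+\frac{Ck^2d^2}{\sqrt n}\le-1+\frac C{\sqrt{kd}}\le-1+C\eta\le0.\qquad∎$$

## B The matching upper bound

**Proof of Proposition 2.** Let $p=(k-\bar d-1)/n$ and $Z=A+p\Sigma$. Draw a $k$-subset $S$ with probability proportional to $\det(A+X_S^\top X_S)$. This is the process of [DLM19] with uniform weights, conditioned on its size. We show that
$$\mathbb E\,(A+X_S^\top X_S)^{-1}\preceq Z^{-1}.\tag{11}$$
This proves the claim for linear criteria. For D-optimality, apply it with $M=Z$ and use the AM–GM inequality.

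Change coordinates so that $Z=I$ and $p\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_d)$. Put $\tau_j=0$ for $d<j\le n$, and let $\pi_j=p+(1-p)\tau_j$. Then $\sum_j\pi_j\le np+\bar d=k-1$.

If rows are included independently with probability $q$, then the expected determinant and adjugate of $A+X_S^\top X_S$ equal those of $A+q\Sigma$ [DM19, DLM19]. Taking $q=pz/(1-p+pz)$ for $z>0$ gives
$$\sum_Sz^{|S|}p^{|S|}(1-p)^{n-|S|}\det(A+X_S^\top X_S)=\prod_{j=1}^n(1-\pi_j+\pi_jz).$$
The coefficient of $z^k$ is positive, since every $\pi_j$ is positive and fewer than $k$ of them equal $1$.

The corresponding sum of adjugates is diagonal. Its $j$th entry is the same product with $\pi_j$ replaced by $p$. The coefficient of $z^k$ in the determinant sum exceeds that in the $j$th adjugate entry by
$$(\pi_j-p)\big(\Pr(N_j=k-1)-\Pr(N_j=k)\big),$$
where $N_j$ is a sum of independent Bernoulli variables with means $\pi_i$, $i\ne j$.

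Darroch's theorem [Dar64] states that the probabilities of such a sum are nonincreasing on the integers that are at least its mean. Since $\mathbb EN_j\le k-1$, the difference is nonnegative. Singular subsets contribute psd adjugates, so discarding them and normalizing gives (11). ∎

**Proof of Corollary 3.** Diagonalize $A$ and $\Sigma$ simultaneously. Let $\tau_j\in[0,1]$ now denote the eigenvalues that sum to $\bar d$. For a linear criterion, $F(k-s)/F(k)$ is a weighted arithmetic mean of the numbers $(1-\tau_js/k)^{-1}$. For D-optimality it is their geometric mean, with equal weights. In both cases $\kappa$ is the mean of the $\tau_j$ with the same weights. Hence, for $0\le s<k$,
$$1+\frac{\kappa s}k\le\frac{F(k-s)}{F(k)}\le1+\frac{\kappa s}{k-s}.$$
Apply the first inequality with $s=c\bar d$, and the second with $s=\bar d+1\le2\bar d\le k/2$. ∎
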